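# Tables of conditional marginal excess moments with a common tail index: a Grothendieck inequality and its threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional marginal excess moment is the $\beta$-th moment of the excess of one risk over a high quantile, given a covariate and given that a second risk is extreme. For $m$ risks these moments form an asymmetric table, and we ask which limiting tables can occur. We assume that the risks have a joint tail limit and a common extreme value index $\gamma>0$, with $\beta\gamma<1$. For $\beta\gamma\neq1/2$ we determine, up to constants independent of $m$, how much any weighted sum of the entries can vary over all dependence structures. If $\beta\gamma<1/2$, this spread is within a constant factor of a semidefinite program. If $\beta\gamma>1/2$, it is NP-hard to approximate within any constant. At $\beta\gamma=1/2$ the semidefinite program loses, in the worst case, a factor of exact order $\ln\ln m$. Symmetrized tables are always correlation matrices if and only if $\beta\le1$ and $\beta\gamma\le1/2$. For $1<\beta<1/(2\gamma)$ we describe the set of tables itself up to a constant dilation.

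## 1 Introduction

An insurer or a supervisor has to follow many lines of business at once. Their tendency to produce large losses together is commonly reported in a table with one number for each pair. This number may be the tail dependence coefficient, the marginal expected shortfall (Cai et al., 2015), or the marginal mean excess (Das and Fasen-Hartmann, 2018).

Goegebeur et al. (2023) equipped the last of these with a power $\beta>0$ and a covariate $X$. For positive risks $Y^{(1)},\dots,Y^{(m)}$, with conditional distribution functions $F_j(\cdot|x_0)$ and tail quantile functions $U_j(t|x_0):=\inf\{y:F_j(y|x_0)\ge1-1/t\}$, their conditional marginal excess moment is

$$\theta^{i|j}_{\beta,p}(x_0):=\mathbb E\left[\left(Y^{(i)}-U_i(1/p|x_0)\right)_+^\beta\,\Big|\,Y^{(j)}>U_j(1/p|x_0),\,X=x_0\right].$$

They estimate it for one pair of risks. Their estimator is shown to be asymptotically normal when the extreme value index satisfies $\gamma<1/(2\beta)$.

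The moments of different pairs cannot be chosen freely, since they must come from one joint distribution. This paper studies the resulting constraints. The diagonal term $\theta^{i|i}_{\beta,p}(x_0)$ depends only on a marginal distribution, so we work with

$$\kappa_{ij}:=\lim_{p\downarrow0}\frac{\theta^{i|j}_{\beta,p}(x_0)}{\theta^{i|i}_{\beta,p}(x_0)}\in[0,1].\tag{1}$$

For $\beta=1$, this is the share of the reinsurer's expected payment on line $i$ that falls due when line $j$ is also in distress. A book of such double-trigger covers, some sold and some bought, has a normalized value $\sum a_{ij}\kappa_{ij}$. The range of this sum measures its exposure to the unknown dependence.

The compatibility question has been studied for tail dependence coefficients, which correspond formally to $\beta=0$. Their matrices are positive semidefinite (Schlather and Tawn, 2003) and are described by Bernoulli vectors and cuts (Embrechts et al., 2016; Fiebig et al., 2017). Recognizing them is NP-complete, as Janßen et al. (2023) proved after a conjecture of Shyamalkumar and Tao (2020). Another symmetric summary, the tail pairwise dependence matrix, is completely positive (Cooley and Thibaud, 2019). We know of no corresponding results for $\beta>0$, where the table is asymmetric and depends on the tail index.

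For risks with a common index $\gamma$, we obtain descriptions that are accurate up to constants independent of $m$. They change at $\gamma=1/(2\beta)$, the boundary in the limit theorem of Goegebeur et al. (2023), although no sampling is involved here. Below it, differences of tables behave like inner products in a Hilbert space. Above it, they behave like pairings between $L^{1/(\beta\gamma)}$ and its dual.

Section 2 treats weighted sums of the entries, and Section 3 the set of tables. Section 4 specializes the results to the first two moments. The auxiliary results are collected in Section 5, and the theorems are proved in Section 6.

## 2 The spread of a weighted table

Fix $x_0$, $\beta>0$ and $m\ge2$, and write $\bar F_j:=1-F_j$. Two assumptions are in force throughout.

**Assumption $(\mathcal D)$** *Each $\bar F_j(\cdot|x_0)$ is continuous and regularly varying with the same index $-1/\gamma$, where $\gamma>0$ and $\beta\gamma<1$.*

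**Assumption $(\mathcal R)$** *For all $y\in[0,\infty)^m$, the quantity $t\,\mathbb P(\bar F_j(Y^{(j)}|x_0)\le y_j/t\text{ for some }j\,|\,X=x_0)$ converges as $t\to\infty$.*

The possible limits in $(\mathcal R)$ are exactly the functions $\int\max_jy_jf_j\,d\mu$, where $f_1,\dots,f_m$ are non-negative functions with integral one on a $\sigma$-finite measure space (de Haan, 1984; de Haan and Ferreira, 2006, Chapter 6).

We put
$$\alpha:=1/\gamma,\qquad b:=\beta\gamma,\qquad \bar b:=\max(b,1/2).$$
The letters $c$ and $C$ denote positive constants that depend only on $(\beta,\gamma)$ and may change between occurrences. The symbol $\asymp$ means equality up to such constants.

Let $V$ have the $\mathrm{Beta}(\alpha-\beta,\beta)$ distribution, and define
$$T:=V^{-\alpha},\qquad\Phi(y,z):=\mathbb E\min(y,Tz),\qquad g(w):=\Phi(1,w).$$
The function $\Phi$ is homogeneous of degree one and vanishes on the axes. Since $T>1$, we have $\Phi(y,z)=y$ for $y\le z$, and $g(w)>w$ for $0<w<1$.

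As $\kappa_{ii}=1$ always, we drop the diagonal and regard a table as an element of the space $\mathcal M_m$ of real $m\times m$ matrices with zero diagonal. Let $\mathcal K_m\subset\mathcal M_m$ be the set of all tables (1) for the given $(\beta,\gamma)$. It contains $0$, from independent risks, and the matrix $J$ with all off-diagonal entries equal to one, from comonotone risks.

**Lemma 1** *The limits (1) exist, and*
$$\kappa_{ij}=\int\Phi(f_i,f_j)\,d\mu.\tag{2}$$
*The set $\mathcal K_m$ is convex and compact. It is unchanged if the conditions $\int f_j\,d\mu=1$ are relaxed to $\int f_j\,d\mu\le1$.*

An exact and tractable description of $\mathcal K_m$ cannot be expected. Take a graph on $\{1,\dots,m-1\}$ and require $\kappa_{ij}=0$ on its edges, so that adjacent $f_j$ have disjoint supports. By (2), the largest value of $\sum_{j<m}\kappa_{mj}$ is then the independence number of the graph. We therefore look for descriptions up to constants.

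For $A\in\mathcal M_m$, let $\langle A,\kappa\rangle:=\sum_{i,j}a_{ij}\kappa_{ij}$ and define the *spread*
$$\Delta(A):=\max_{\kappa\in\mathcal K_m}\langle A,\kappa\rangle-\min_{\kappa\in\mathcal K_m}\langle A,\kappa\rangle.$$
For $0<\sigma<1$ and any real matrix $A$, let
$$G_\sigma(A):=\sup\Big\{\sum_{i,j}a_{ij}\int u_iv_j\,d\mu:\ \|u_i\|_{1/\sigma}\le1,\ \|v_j\|_{1/(1-\sigma)}\le1\Big\},\tag{3}$$
where the supremum runs over all $\sigma$-finite measures and real functions. These are classical norms from the theory of factorization through $L^p$ spaces (Kwapień, 1972). Let $\mathcal B_m^\sigma\subset\mathcal M_m$ be the closure of the set of arrays $(\int u_iv_j\,d\mu)_{i\ne j}$ allowed in (3). It is convex and symmetric, with support function $G_\sigma$.

We write $G:=G_{1/2}$. This is the value of a semidefinite program, and it can be approximated in polynomial time (Alon and Naor, 2006).

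**Theorem 1** *If $\beta\gamma\ne1/2$, then for all $m$ and all $A\in\mathcal M_m$,*
$$c\,G_{\bar b}(A)\le\Delta(A)\le C\,G_{\bar b}(A).$$
*Equivalently, $c\,\mathcal B^{\bar b}_m\subset\mathcal K_m-\mathcal K_m\subset C\,\mathcal B^{\bar b}_m$.*

Below the threshold, $\beta$ and $\gamma$ thus affect only the constants. The next result measures the failure of the semidefinite description from the threshold onwards.

**Theorem 2** *We always have $\Delta(A)\ge c\,G(A)$, and for $m\ge3$,*
$$\sup_{A\in\mathcal M_m\setminus\{0\}}\frac{\Delta(A)}{G(A)}\asymp\begin{cases}1,&\beta\gamma<1/2,\\ \ln\ln m,&\beta\gamma=1/2,\\ m^{\beta\gamma-1/2},&\beta\gamma>1/2.\end{cases}$$

Above the threshold, no other efficient method achieves a constant factor, unless P = NP.

**Theorem 3** *Fix $\beta$ and $\gamma$, and let the input be a rational matrix $A\in\mathcal M_m$. If $\beta\gamma<1/2$, then $\Delta(A)$ can be approximated within a constant factor in polynomial time. If $\beta\gamma>1/2$, approximating it within any constant factor is NP-hard.*

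At $\beta\gamma=1/2$ we have no analogue of Theorem 1, and we do not know whether a constant factor can be achieved efficiently.

## 3 The set of compatible tables

The spread describes differences of tables. The set $\mathcal K_m$ itself has a second transition, at the marginal mean excess $\beta=1$.

**Theorem 4**

*(i) If $\beta\le1$ and $\beta\gamma\le1/2$, then $I+(\kappa+\kappa^\top)/2$ is positive semidefinite for every $m$ and every $\kappa\in\mathcal K_m$.*

*(ii) If $\beta>1$ or $\beta\gamma>1/2$, then $J/2+c\,\mathcal B_m^{1/2}\subset\mathcal K_m$ for all $m$. For all large $m$, some table violates the conclusion of (i).*

*(iii) There exist $c$ and $C$ such that*
$$J/2+c\,\mathcal B_m^{1/2}\subset\mathcal K_m\subset J/2+C\,\mathcal B_m^{1/2}\quad\text{for all }m$$
*if and only if $1<\beta<1/(2\gamma)$.*

Tables are usually estimated pair by pair, so one wants to know how large an entrywise error a table can absorb and remain compatible. Let $\rho_m$ be the largest $\rho$ such that $\mathcal K_m$ contains a translate of the cube $\{Z\in\mathcal M_m:|z_{ij}|\le\rho\text{ for all }i,j\}$.

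**Theorem 5** *If $\beta\le1$ and $\beta\gamma\le1/2$, then $\rho_m\asymp1/m$. In all other cases $\rho_m\asymp m^{-\min(1/2,\,1-\beta\gamma)}$.*

The constraints also allow most entries to be approximately recovered from a few. Write $|A|_1:=\sum|a_{ij}|$. For a set $\Omega$ of ordered pairs, let
$$\operatorname{err}(\Omega):=\max\left\{\frac{|\kappa-\kappa'|_1}{m(m-1)}:\ \kappa,\kappa'\in\mathcal K_m,\ \kappa=\kappa'\text{ on }\Omega\right\}.$$

**Theorem 6** *If $\beta\gamma\ne1/2$ and $m\le n\le m(m-1)/2$, then*
$$\min_{|\Omega|\le n}\operatorname{err}(\Omega)\asymp(m/n)^{\min(1/2,\,1-\beta\gamma)}.$$
*This order is attained in expectation by $n$ independent, uniformly chosen pairs.*

## 4 Illustration

Goegebeur et al. (2023) estimate the first two excess moments for vehicle insurance claims whose estimated index lies between 0.30 and 0.35. For $m$ risks with $\gamma=1/3$, the two tables fall on opposite sides of the threshold.

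| | $\beta=1$ | $\beta=2$ |
|---|---|---|
| Symmetrized table always a correlation matrix | yes | no |
| Order of $\sup\Delta/G$ | $1$ | $m^{1/6}$ |
| Spread within a constant factor | polynomial time | NP-hard |
| Order of $\rho_m$ | $m^{-1}$ | $m^{-1/3}$ |
| Order of the error given $n$ entries | $(m/n)^{1/2}$ | $(m/n)^{1/3}$ |

For $\beta=1$, direct integration gives $g(w)=\alpha w^{1-\gamma}-(\alpha-1)w$ on $[0,1]$. At $\gamma=1/2$ this yields $\Phi(y,z)+\Phi(z,y)=2\sqrt{yz}$. The symmetrized table is then the standardized tail pairwise dependence matrix of Cooley and Thibaud (2019), and the factor $\ln\ln m$ comes entirely from the antisymmetric part.

The tractable range is due to the subtraction of the quantile $U_i$. Without it, as in the marginal expected shortfall, the proof of Lemma 1 gives (2) with $y^bz^{1-b}$ in place of $\Phi(y,z)$. The argument leading to (10) below then has no remainder term, so the spread is of order $G_b(A)$ for every $b\ne1/2$. Since $G_b(A)=G_{1-b}(A^\top)$, Proposition 1 makes that spread hard to approximate on both sides of the threshold.

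## 5 Preliminary results

Let $S(A)$ be the maximum of $\varepsilon^\top A\varepsilon'$ over vectors of signs $\varepsilon,\varepsilon'$. We use Grothendieck's inequality in the form $G(A)\le2S(A)$; see Pisier (2012). A one-point measure space and Hölder's inequality give $S(A)\le G_\sigma(A)\le|A|_1$. For an $N\times N$ matrix, the Cauchy–Schwarz inequality gives $G(A)\le N\|A\|_{2\to2}$. Adding zero rows or columns does not change $G_\sigma$.

**Lemma 2**

*(i) Let $1/2\le\sigma<\tau<1$ and $\vartheta:=(2\sigma-1)/(2\tau-1)$. Then*
$$G_\sigma(A)\le2G(A)^{1-\vartheta}G_\tau(A)^\vartheta,\qquad G_\sigma(A)\le2G(A)^{2-2\sigma}|A|_1^{2\sigma-1}.\tag{4}$$

*(ii) If an $m\times m$ matrix has entries in $[-1,1]$ and at most $d$ distinct rows, its off-diagonal part belongs to $d^{1-\sigma}\mathcal B^\sigma_m$. In particular, $|A|_1\le m^{1-\sigma}G_\sigma(A)$ on $\mathcal M_m$.*

The next lemma writes $\Phi$ as a mixture of products of powers. This Fourier method for homogeneous kernels is familiar from matrix analysis (Bhatia and Parthasarathy, 2000). Let
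$$M(s):=\frac{\Gamma(\alpha)\,\Gamma(\alpha s-\beta)}{\Gamma(\alpha-\beta)\,\Gamma(\alpha s)}.$$
The threshold in our theorems is the point where the pole of $M$ at $s=b$ crosses the line $\operatorname{Re}s=1/2$. With $s=\sigma+\mathrm i\omega$, put
$$\Phi_\sigma(y,z):=\frac1{2\pi}\int_{\mathbb R}y^sz^{1-s}\frac{M(s)}{s(1-s)}\,d\omega,\qquad C_\sigma:=\frac1{2\pi}\int_{\mathbb R}\left|\frac{M(s)}{s(1-s)}\right|d\omega.$$

**Lemma 3** *Let $(b-\gamma)_+<\sigma<1$ and $\sigma\ne b$. Then $C_\sigma<\infty$, and for a constant $c_0>0$ depending only on $(\beta,\gamma)$,*
$$\Phi(y,z)=\Phi_\sigma(y,z)+c_0\,y^bz^{1-b}\,\mathbb 1_{\{\sigma<b\}}.\tag{5}$$
*Moreover, $C_\sigma=O(|\ln(\sigma-b)|)$ as $\sigma\downarrow b$, and $g(w)\sim c_0w^{1-b}$ as $w\downarrow0$.*

*If $h_i,h'_j\ge0$ have integrals at most one, and $\zeta_i,\zeta'_j$ are measurable with values in $[-1,1]$, then*
$$\Big|\sum_{i,j}a_{ij}\int\zeta_i\zeta'_j\,\Phi_\sigma(h_i,h'_j)\,d\mu\Big|\le2C_\sigma G_\sigma(A).\tag{6}$$

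The functions in (2) are non-negative, whereas those in (3) have signs. We create signs by randomization.

**Lemma 4** *Let $w_1=1$ and $w_2=w\in(0,1)$. Let $h_i\ge0$ have integrals at most one, and let $z_i=(z_{i1},z_{i2})$ be measurable with values in $[-1,1]^2$. Define $D(z)\in\mathcal M_m$ by*
$$D_{ij}(z):=\sum_{k,l=1}^2\int z_{ik}z_{jl}\,\Phi(w_kh_i,w_lh_j)\,d\mu,\qquad i\neq j,$$
*and write $D(\mathbf 1)$ when all $z_{ik}=1$. Then $(D(\mathbf 1)+D(z))/16\in\mathcal K_m$. Consequently $|\langle A,D(z)\rangle|\le16\Delta(A)$.*

On a one-point probability space with all $h_i=1$, this array is
$$D_{ij}(z)=z_i^\top Qz_j,\qquad Q:=\begin{pmatrix}1&g(w)\\ w&w\end{pmatrix}.\tag{7}$$

**Proposition 1** *For fixed $b\in(1/2,1)$, it is NP-hard to approximate $G_b(A)$, for rational matrices $A$, within any constant factor.*

The proof adapts the Max-Cut reductions for $p\to p$ operator norms of Hendrickx and Olshevsky (2010) and Bhaskara and Vijayaraghavan (2011). The amplification by tensor powers is taken from the latter.

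### 5.1 Proof of Lemma 2

Suppose that complex functions satisfy the constraints in (3). Multiply all $u_i$ by one unimodular constant so that the sum becomes real, and use $\operatorname{Re}(uv)=\operatorname{Re}u\operatorname{Re}v-\operatorname{Im}u\operatorname{Im}v$. This gives
$$\Big|\sum a_{ij}\int u_iv_j\,d\mu\Big|\le2G_\sigma(A).\tag{8}$$

Now let $u_i,v_j$ be real and admissible in (3). The function
$$s\mapsto\sum a_{ij}\int\operatorname{sgn}(u_iv_j)\,|u_i|^{s/\sigma}|v_j|^{(1-s)/(1-\sigma)}\,d\mu$$
is bounded and analytic for $0<\operatorname{Re}s<1$. By (8), its modulus is at most $2G_{\operatorname{Re}s}(A)$. The three lines theorem gives the first bound in (4). The second follows from $G_\tau(A)\le|A|_1$ by letting $\tau\uparrow1$.

For (ii), put the counting measure on the distinct rows. Let $u_i$ be the indicator of the row that equals row $i$, and let $v_j$ assign to each row its $j$-th entry. Then $\|u_i\|_{1/\sigma}=1$ and $\|v_j\|_{1/(1-\sigma)}\le d^{1-\sigma}$. For the last claim, use the matrix $(\operatorname{sgn}a_{ij})$. ∎

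### 5.2 Proof of Lemma 3

For $0<\sigma<1$ we have $\int_0^\infty\min(y,1)y^{-s-1}dy=1/(s(1-s))$. Mellin inversion gives
$$\min(y,z)=\frac1{2\pi}\int_{\mathbb R}\frac{y^sz^{1-s}}{s(1-s)}\,d\omega.$$
For $\sigma>b$, the beta integral shows that $\mathbb ET^{1-s}$ converges absolutely and equals $M(s)$. Replacing $z$ by $Tz$ and applying Fubini's theorem proves (5) in this case.

In the strip $(b-\gamma)_+<\operatorname{Re}s<1$, the only singularity of $M$ is a simple pole at $b$, with positive residue. By Stirling's formula, $M(s)=O(|\omega|^{-\beta})$ as $|\omega|\to\infty$, uniformly in the strip. This proves the claims on $C_\sigma$. It also allows the contour to be moved past $b$, which gives (5) for $\sigma<b$, with $c_0$ the residue of $M(s)/(s(1-s))$. For such $\sigma$ we obtain $g(w)=c_0w^{1-b}+O(w^{1-\sigma})$.

Finally, apply (8) to $\zeta_ih_i^s$ and $\zeta_j'(h_j')^{1-s}$, and integrate over $\omega$. This proves (6). ∎

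### 5.3 Proof of Lemma 4

Enlarge the measure space by a fair random sign $\varepsilon$ and by variables $\xi_1,\dots,\xi_m$. Given the original point and $\varepsilon$, let the $\xi_i$ be independent, with $\xi_i=w_k$ with probability $(1+\varepsilon z_{ik})/4$ for $k=1,2$, and $\xi_i=0$ otherwise.

The functions $f_i:=\xi_ih_i$ have integrals at most one. For $i\ne j$, averaging over $\varepsilon$ shows that $(\xi_i,\xi_j)=(w_k,w_l)$ with probability $(1+z_{ik}z_{jl})/16$. The first claim follows from Lemma 1. The second follows by comparison with $z=0$. ∎

### 5.4 Proof of Proposition 1

Put $r:=1/b$ and $q:=1/(1-b)>2$. By duality,
$$G_b(A)=\sup\Big\{\sum_i\Big\|\sum_ja_{ij}v_j\Big\|_q:\ \|v_j\|_q\le1\Big\}.$$

*Step 1: a constant gap.* There are constants $0<s_0<s_1<1$ for which the following problem is NP-hard (see Håstad, 2001). Given a graph, possibly with multiple edges, distinguish the case where some cut contains at least a fraction $s_1$ of the edges from the case where no cut contains more than a fraction $s_0$.

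For $0<\eta<1$, the function
$$\chi(t):=[t(1+\eta)^q+(1-t)(1-\eta)^q]^{1/q}$$
is increasing and concave on $[0,1]$, and $\chi(s_0)=1+\eta(2s_0-1)+O(\eta^2)$. Fix a rational $\eta$ such that
$$3\delta:=1+\eta(2s_1-1)-\chi(s_0)>0.$$

For real $x,y$ we have
$$|x+y|^q+|x-y|^q+(2^{q/2}-2)\big||x|-|y|\big|^q\le2^{q-1}(|x|^q+|y|^q).$$
To see this, assume $x\ge y\ge0$ and put $a=x+y\ge d=x-y$. The right side equals $[(a+d)^q+(a-d)^q]/2$, which is at least $(a^2+d^2)^{q/2}$. The difference $(a^2+d^2)^{q/2}-a^q$ is non-decreasing in $a$, so it is at least $(2^{q/2}-1)d^q$.

Integrating this inequality shows that, for some $c_1>0$ and all $v,v_0$ in the unit ball of $L^q$,
$$\varphi(v):=\|v+v_0\|_q+\|v-v_0\|_q\le2^{1+b}-c_1\big\||v|-|v_0|\big\|_q^q.$$
Fix an integer $K$ such that $x-Kc_1x^q\le\delta$ for all $x\ge0$.

Given a graph, form a rational matrix $A$ with one column per vertex, an extra column $0$, and five rows per edge, so that $G_b(A)$ is the supremum of the average over the edges $(j,k)$ of
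$$\|v_j-\eta v_k\|_q+K\varphi(v_j)+K\varphi(v_k).$$
Put $B:=2^{2+b}K+\chi(s_0)$.

Suppose that some cut contains at least a fraction $s_1$ of the edges. Let $v_0$ be a fair sign, and let $v_j$ be the constant $\pm1$ given by the cut. Then $\varphi(v_j)=2^{1+b}$, so $G_b(A)\ge B+3\delta$.

Suppose instead that no cut contains more than a fraction $s_0$. For admissible functions, let $\tilde v_j$ equal $|v_0|$ where $v_j\ge0$ and $-|v_0|$ elsewhere. Then $\|v_j-\tilde v_j\|_q=\||v_j|-|v_0|\|_q$. By the choice of $K$, the edge $(j,k)$ contributes at most
$$\|\tilde v_j-\eta\tilde v_k\|_q+2^{2+b}K+2\delta.$$
The first term vanishes if $v_0=0$. Otherwise it is at most $\chi(t_{jk})$, where $t_{jk}$ is the probability that $\tilde v_j\ne\tilde v_k$ under the normalized measure $|v_0|^qd\mu$. Each point of the space defines a cut, so the average of the $t_{jk}$ is at most $s_0$. Jensen's inequality gives $G_b(A)\le B+2\delta$.

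*Step 2: amplification.* We show that $G_b(A^{\otimes k})=G_b(A)^k$. Product measures give the inequality $\ge$.

For the converse, let $\Lambda(s,t)$ be the supremum in (3) under the constraints $\int|u_i|^rd\mu\le s_i$ and $\int|v_j|^qd\mu\le t_j$. Rescaling the measure and taking disjoint unions show that $\Lambda$ is homogeneous of degree one and superadditive, hence concave. A supergradient $(\lambda,\nu)$ at $(\mathbf1,\mathbf1)$ satisfies $0\le\Lambda(s,t)\le\lambda\cdot s+\nu\cdot t$, with equality on the right at $(\mathbf 1,\mathbf 1)$. Thus $\lambda,\nu\ge0$, their entries sum to $G_b(A)$, and a one-point space gives
$$x^\top Ay\le\sum\lambda_i|x_i|^r+\sum\nu_j|y_j|^q.$$

Increase the entries slightly to make them positive, and normalize to probability vectors $\bar\lambda,\bar\nu$. For any $\epsilon>0$ this yields
$$A=\operatorname{diag}(\bar\lambda)^b\,\tilde A\,\operatorname{diag}(\bar\nu)^{1-b},\qquad\|\tilde A\|_{q\to q}\le G_b(A)+\epsilon.$$
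Conversely, by Hölder's inequality, every factorization of this form gives $G_b(A)\le\|\tilde A\|_{q\to q}$.

The $k$-th tensor power of this factorization is a factorization of $A^{\otimes k}$. Acting on one coordinate at a time shows that $\|\tilde A^{\otimes k}\|_{q\to q}\le\|\tilde A\|_{q\to q}^k$. This proves the identity.

For fixed $k$, the matrix $A^{\otimes k}$ has polynomial size. Its gap $((B+3\delta)/(B+2\delta))^k$ exceeds any given constant when $k$ is large. ∎

## 6 Proof of the main results

### 6.1 Proof of Lemma 1

The limit is obtained as in Lemma 1 of Goegebeur et al. (2023). Abbreviating $U_i=U_i(1/p|x_0)$, we have
$$\frac{\theta^{i|j}_{\beta,p}(x_0)}{U_i^\beta}=\beta\int_1^\infty(z-1)^{\beta-1}\,\frac{\mathbb P(Y^{(i)}>zU_i,\,Y^{(j)}>U_j\,|\,X=x_0)}{p}\,dz.$$
By $(\mathcal D)$ and $(\mathcal R)$, the fraction in the integrand tends to $\int\min(z^{-\alpha}f_i,f_j)\,d\mu$. Potter's bounds and $\beta<\alpha$ justify dominated convergence. After the substitution $z=1/v$, the limit is
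$$\beta\int_0^1v^{\alpha-\beta-1}(1-v)^{\beta-1}\int\min(f_i,v^{-\alpha}f_j)\,d\mu\,dv.$$
Division by the same expression for $j=i$ gives (2).

Missing mass of $f_j$ can be put on a new atom where all other functions vanish. This changes no off-diagonal entry. Convexity follows by taking weighted disjoint unions of measure spaces. By homogeneity, $\mu$ may be taken on the unit simplex, with total mass $m$ and the $f_j$ as coordinates. Compactness then follows from weak compactness and the continuity of $\Phi$. ∎

### 6.2 Proof of Theorem 1

Choose signs with $\varepsilon^\top A\varepsilon'=S(A)$. Apply Lemma 4 and (7) with $w=1/2$, first to $z_i=(\varepsilon_i,\varepsilon_i')$ and then to $z_i=(\varepsilon_i,-\varepsilon_i')$. Half the difference of the two values gives
$$16\Delta(A)\ge g(w)\,\varepsilon^\top A\varepsilon'+w\,\varepsilon'^\top A\varepsilon\ge(g(w)-w)S(A).$$
By Grothendieck's inequality,
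$$\Delta(A)\ge c\,G(A)\qquad\text{for every }b\in(0,1).\tag{9}$$

If $b<1/2$, then (2), (5) and (6) with $\sigma=1/2$ give $\Delta(A)\le4C_{1/2}G(A)$. This settles that case.

Let $b>1/2$, and fix $\sigma$ with $\max(1/2,b-\gamma)<\sigma<b$. The same formulas give
$$\Delta(A)\le2c_0G_b(A)+4C_\sigma G_\sigma(A).$$
Since $G\le2S\le2G_b$, inequality (4) gives $G_\sigma\le4G_b$. This proves the upper bound.

For the lower bound, let $u_i,v_i$ be admissible for $G_b$, and put
$$h_i:=\left(|u_i|^{1/b}+|v_i|^{1/(1-b)}\right)/2.$$
Then $\int h_i\,d\mu\le1$, $|u_i|\le2h_i^b$ and $|v_i|\le2h_i^{1-b}$. Take $w=1/2$ again. Since $w^b\ne w^{1-b}$, there is $\delta>0$, depending only on $b$, such that the linear system
$$(z_{i1}+w^bz_{i2})\,h_i^b=\delta u_i,\qquad(z_{i1}+w^{1-b}z_{i2})\,h_i^{1-b}=\delta v_i$$
has a measurable solution in $[-1,1]^2$.

Insert (5) into $D(z)$. The power term contributes exactly $c_0\delta^2\int u_iv_j\,d\mu$ to $D_{ij}(z)$. The four remaining terms are controlled by (6). Lemma 4 therefore gives
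$$c_0\delta^2G_b(A)\le16\Delta(A)+8C_\sigma G_\sigma(A).\tag{10}$$
By (4) and Young's inequality, the last term is at most $\frac12c_0\delta^2G_b(A)+C\,G(A)$. Together with (9), this proves $G_b(A)\le C\Delta(A)$.

The inclusions follow because $\Delta$ is the support function of the compact convex set $\mathcal K_m-\mathcal K_m$. ∎

### 6.3 Proof of Theorem 2

The first claim is (9), and the case $b<1/2$ is Theorem 1. Since $c\,G(A)\le\Delta(A)\le|A|_1\le\sqrt m\,G(A)$, it remains to consider large $m$.

*The case $b>1/2$.* Lemma 2 gives $G_b(A)\le2m^{b-1/2}G(A)$. For the converse, let $N$ be the largest power of two not exceeding $m/2$. Let $A_H\in\mathcal M_m$ have a Hadamard matrix of order $N$ as an off-diagonal block, and zeros elsewhere. Then
$$|A_H|_1=N^2,\qquad G(A_H)\le N^{3/2}.\tag{11}$$
Lemma 2(ii) gives $G_b(A_H)\ge m^{b-1}N^2$. Both bounds now follow from Theorem 1.

*The case $b=1/2$, upper bound.* Take $\sigma=1/2+1/\ln m$. Lemmas 2 and 3 give
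$$\Delta(A)\le4C_\sigma G_\sigma(A)\le8C_\sigma m^{\sigma-1/2}G(A)\le C(\ln\ln m)\,G(A).$$

*The case $b=1/2$, lower bound.* We use the Hilbert matrix, the classical test matrix for triangular truncation (Kwapień and Pełczyński, 1970), across about $\log_2m$ scales.

Let $L$ be the largest integer with $L2^L\le m$, and put $N:=2^L$. For $1\le l\le L$, define the orthogonal $N\times N$ matrix
$$W_l:=2^{-l/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes l}\otimes I_{2^{L-l}}.$$
Its entries are $0$ or $\pm2^{-l/2}$. Label $LN$ of the risks by pairs $i=(l,a)$ with $1\le a\le N$. Let $A$ have the blocks $W_lW_{l'}^\top/(l'-l)$ for $l\ne l'$, and zeros elsewhere.

By Hilbert's inequality, the matrix with off-diagonal entries $1/(l'-l)$ and zero diagonal has operator norm at most $\pi$. On the labelled risks, $A$ is orthogonally conjugate to the tensor product of that matrix with $I_N$. Hence $G(A)\le\pi LN$.

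Apply Lemma 4 on $\{1,\dots,N\}$ with the counting measure and
$$h_i(x):=W_l(a,x)^2,\qquad z_i(x):=(\operatorname{sgn}W_l(a,x),\,0).$$
For $n=l'-l\neq0$, the $(l,l')$ block of $D(z)$ is $2^{n/2}g(2^{-n})\,W_lW_{l'}^\top$. The squared entries of $W_lW_{l'}^\top$ sum to $N$, and $g=1$ on $[1,\infty)$. Therefore
$$\langle A,D(z)\rangle=N\sum_{n=1}^{L-1}\frac{L-n}{n}\left(2^{n/2}g(2^{-n})-2^{-n/2}\right).$$
The expression in parentheses tends to $c_0$ by Lemma 3, so the right side is asymptotic to $c_0NL\ln L$. Thus $\Delta(A)/G(A)\ge c\ln L$, and $\ln L\sim\ln\ln m$. ∎

### 6.4 Proof of Theorem 3

For $b<1/2$, approximate $G(A)$ and use Theorem 1. For $b>1/2$, any rectangular matrix can be placed as an off-diagonal block of a square matrix without changing $G_b$. By Theorem 1, a constant-factor approximation of $\Delta$ then gives one of $G_b$, and Proposition 1 applies. ∎

### 6.5 Proof of Theorem 4

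(i) Suppose first that $b<1/2$, and let $s=1/2+\mathrm i\omega$. By (5),
$$\Phi(y,z)+\Phi(z,y)=\frac1\pi\int_{\mathbb R}y^s\,\overline{z^s}\,\frac{\operatorname{Re}M(s)}{1/4+\omega^2}\,d\omega.$$
For $\beta\le1$ we have $(1-v)^{\beta-1}=\sum_{n\ge0}d_nv^n$ with all $d_n\ge0$. Hence $M(s)$ is a positive multiple of
$$\int_0^1v^{\alpha s-\beta-1}(1-v)^{\beta-1}dv=\sum_{n\ge0}\frac{d_n}{n+\alpha s-\beta}.$$
Every term has non-negative real part, since $\alpha/2>\beta$. The symmetrized kernel is therefore positive semidefinite. The case $b=1/2$ follows because $\Phi(y,z)$ is continuous in $\gamma$. Integrating as in (2), and using $\Phi(y,y)=y$ on the diagonal, proves (i).

(ii) We first find $w\in(0,1)$ with $g(w)+w>2\sqrt w$. If $b>1/2$, every small $w$ works, by Lemma 3. If $\beta>1$, then as $w\uparrow1$,
$$1-g(w)\le(1-w)\,\mathbb P(V>w^\gamma)=O\big((1-w)^{1+\beta}\big)=o\big((1-\sqrt w)^2\big),$$
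so every $w$ close to one works.

For this $w$, the quadratic form of the matrix $Q$ in (7) is indefinite. It thus vanishes on two linearly independent vectors $e,e'\in[-1/2,1/2]^2$. Put $t:=e^\top Qe'$ and $t':=e'^\top Qe$. The form is not identically zero, so $t+t'\ne0$. Also $t-t'=(g(w)-w)\det(e,e')\ne0$. After exchanging the vectors and changing one sign if necessary, we have $t>|t'|$.

Given $A$, choose signs attaining $S(A)$ and put $z_i:=\varepsilon_ie+\varepsilon'_ie'$. Then
$$D_{ij}(z)=t\,\varepsilon_i\varepsilon_j'+t'\varepsilon_i'\varepsilon_j,\qquad D(\mathbf1)/16=\lambda J,\qquad\lambda:=\frac{1+g(w)+2w}{16}<\frac14.$$
By Lemma 4,
$$\max_{\kappa\in\mathcal K_m}\langle A,\kappa-\lambda J\rangle\ge\frac{t-|t'|}{16}S(A)\ge c\,G(A).$$
Comparing support functions gives $\lambda J+c\,\mathcal B_m^{1/2}\subset\mathcal K_m$. A convex combination with $J$ moves the centre to $J/2$ and at most halves $c$.

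Finally, let $x\in\{-1,0,1\}^m$ have sum zero and $m':=2\lfloor m/2\rfloor$ non-zero entries. If $\kappa_{ij}=a-\rho x_ix_j$ for $i\ne j$, then
$$x^\top(I+\kappa)x=m'\,[\,1-a-\rho(m'-1)\,].\tag{12}$$
For $a=1/2$ and $\rho=c$ this table belongs to $\mathcal K_m$, and (12) is negative for large $m$.

(iii) If $1<\beta<1/(2\gamma)$, the first inclusion is (ii). The second follows from Theorem 1, since $J/2\in\mathcal K_m$. If $b\ge1/2$, the second inclusion would contradict Theorem 2. If $b<1/2$ and $\beta\le1$, the first would contradict (i), by (12). ∎

### 6.6 Proof of Theorem 5

*The case $\beta\le1$, $b\le1/2$.* Averaging over permutations of the risks shows that a largest cube may be centred at $aJ$ for some $a\ge0$. Theorem 4(i) and (12) give $\rho_m\le1/(m'-1)$.

Conversely, $\mathcal K_2$ contains the three points $(\kappa_{12},\kappa_{21})=(0,0)$, $(1,1)$ and $(g(1/2),1/2)$. They are not collinear, so $\mathcal K_2$ contains a square. Give each unordered pair of risks its own measure space, with the measure divided by $m-1$. By Lemma 1, this yields $\rho_m\ge\rho_2/(m-1)$.

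*Lower bounds in the other cases.* Theorem 4(ii) and Lemma 2(ii) give $\rho_m\ge cm^{-1/2}$, which suffices for $b\le1/2$.

For $b>1/2$, let $Z\in\mathcal M_m$ have entries in $\{0,1\}$. On $\{1,\dots,m\}$ with the counting measure, put $f_j(j):=1/2$ and $f_j(k):=z_{kj}/(2m)$ for $k\ne j$. The resulting table is
$$\kappa=\tfrac12g(1/m)Z+Z',\qquad z'_{ij}:=\frac1{2m}\sum_kz_{ki}\left(z_{kj}+\mathbb 1_{\{k=j\}}\right)\quad(i\ne j),$$
and $Z'\in\mathcal B_m^{1/2}$. With $c$ from Theorem 4(ii), convexity gives
$$\frac{c\,\kappa+(J/2-cZ')}{1+c}=\frac{J+c\,g(1/m)Z}{2(1+c)}\in\mathcal K_m.$$
As $Z$ varies, these points are the vertices of a cube whose side is of order $g(1/m)\asymp m^{b-1}$.

*Upper bounds in the other cases.* For every $A\in\mathcal M_m$ we have $2\rho_m|A|_1\le\Delta(A)$. If $b\ne1/2$, then Theorem 1, (4) and (11) give $\Delta(A_H)\le Cm^{1+\bar b}$. Hence $\rho_m\le Cm^{\bar b-1}$.

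If $b=1/2$, put $\Psi(u,v):=\Phi(u^2,v^2)$ for $u,v\ge0$. Lemma 3 and $g\le1$ give $\Psi(u,v)\le Cuv$. Since $\Phi$ is non-decreasing and concave in each argument, for $0\le u'<u$ we have
$$0\le\Psi(u,v)-\Psi(u',v)\le(1-u'^2/u^2)\,\Psi(u,v)\le2C(u-u')v.$$
The analogous bound holds in the second argument. Thus $u\mapsto(\Psi(u_i,u_j))_{i\ne j}$ is Lipschitz for the Euclidean norms on the non-negative part of the unit ball of $\mathbb R^m$, with a constant independent of $m$.

Let $A$ have independent fair signs off the diagonal, and put $\Xi(u):=\sum a_{ij}\Psi(u_i,u_j)$ on that part of the ball. Dudley's entropy bound for sub-Gaussian processes (Ledoux and Talagrand, 1991, Chapter 11) gives
$$\mathbb E\sup_u|\Xi(u)|\le C\int_0^1\sqrt{m\ln(3/\epsilon)}\,d\epsilon\le C\sqrt m.$$
By (2) and homogeneity, $|\langle A,\kappa\rangle|\le m\sup_u|\Xi(u)|$ on $\mathcal K_m$. Some sign matrix therefore satisfies $\Delta(A)\le Cm^{3/2}$, and so $\rho_m\le Cm^{-1/2}$. ∎

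### 6.7 Proof of Theorem 6

The upper bound follows the method of Srebro and Shraibman (2005) for matrices of bounded max-norm. Draw off-diagonal positions $P_1,\dots,P_n$ independently and uniformly, and let $\Omega$ be the set drawn. Let $A$ be the sum over $t$ of the matrices that have an independent fair sign at $P_t$ and zeros elsewhere.

Symmetrization and the contraction principle for $x\mapsto|x|$ (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\operatorname{err}(\Omega)\le\mathbb E\sup_{Z\in\mathcal K_m-\mathcal K_m}\left(\frac{|Z|_1}{m(m-1)}-\frac1n\sum_{t=1}^n|z_{P_t}|\right)\le\frac4n\,\mathbb E\Delta(A).$$
The quantity $S(A)$ is the maximum of $4^m$ variables, each a sum of $n$ independent fair signs. Hence $\mathbb ES(A)\le\sqrt{2nm\ln4}$. Also $|A|_1\le n$. By Theorem 1, (4), Grothendieck's inequality and Jensen's inequality,
$$\mathbb E\operatorname{err}(\Omega)\le\frac Cn\,(mn)^{1-\bar b}\,n^{2\bar b-1}=C(m/n)^{1-\bar b}.$$

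For the lower bound, take any $\Omega$ with $|\Omega|\le n$, and put $k:=\lfloor m(m-1)/(2n)\rfloor\ge1$. Divide the rows into $d:=\lceil m/k\rceil\le Cn/m$ groups of size at most $k$. Set $z_{ij}:=0$ if $(i',j)\in\Omega$ for some $i'$ in the group of $i$, and $z_{ij}:=1$ otherwise.

This matrix has at most $d$ distinct rows and at most $nk\le m(m-1)/2$ zeros. Let $Z$ be its off-diagonal part. By Lemma 2(ii) and Theorem 1, $c\,d^{\bar b-1}Z$ is a difference of two tables, and it vanishes on $\Omega$. Hence $\operatorname{err}(\Omega)\ge c\,d^{\bar b-1}/2$, which has the required order. ∎

## References

[1] Alon, N., Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing* **35** 787–803.

[2] Bhaskara, A., Vijayaraghavan, A. (2011). Approximating matrix $p$-norms. *Proceedings of the 22nd ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1001.2613.

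[3] Bhatia, R., Parthasarathy, K.R. (2000). Positive definite functions and operator inequalities. *Bulletin of the London Mathematical Society* **32** 214–228.

[4] Cai, J.J., Einmahl, J.H.J., de Haan, L., Zhou, C. (2015). Estimation of the marginal expected shortfall: the mean when a related variable is extreme. *Journal of the Royal Statistical Society, Series B* **77** 417–442.

[5] Cooley, D., Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. *Biometrika* **106** 587–604.

[6] Das, B., Fasen-Hartmann, V. (2018). Risk contagion under regular variation and asymptotic tail independence. *Journal of Multivariate Analysis* **165** 194–215.

[7] Embrechts, P., Hofert, M., Wang, R. (2016). Bernoulli and tail-dependence compatibility. *Annals of Applied Probability* **26** 1636–1658.

[8] Fiebig, U.-R., Strokorb, K., Schlather, M. (2017). The realization problem for tail correlation functions. *Extremes* **20** 121–168.

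[9] Goegebeur, Y., Guillou, A., Ho, N.K.L., Qin, J. (2023). Nonparametric estimation of conditional marginal excess moments. *Journal of Multivariate Analysis* **193** 105121.

[10] de Haan, L. (1984). A spectral representation for max-stable processes. *Annals of Probability* **12** 1194–1204.

[11] de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

[12] Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM* **48** 798–859.

[13] Hendrickx, J.M., Olshevsky, A. (2010). Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$. *SIAM Journal on Matrix Analysis and Applications* **31** 2802–2812.

[14] Janßen, A., Neblung, S., Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. *Extremes* **26**. arXiv:2212.01044.

[15] Kwapień, S. (1972). On operators factorizable through $L_p$ space. *Mémoires de la Société Mathématique de France* **31–32** 215–225.

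[16] Kwapień, S., Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* **34** 43–68.

[17] Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[18] Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society* **49** 237–323.

[19] Schlather, M., Tawn, J.A. (2003). A dependence measure for multivariate and spatial extreme values: properties and inference. *Biometrika* **90** 139–156.

[20] Shyamalkumar, N.D., Tao, S. (2020). On tail dependence matrices: the realization problem for parametric families. *Extremes* **23** 245–285.

[21] Srebro, N., Shraibman, A. (2005). Rank, trace-norm and max-norm. *Proceedings of the 18th Conference on Learning Theory* 545–560.
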